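# Likelihood-based Dimension Reduction with Many Small Slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normal inverse regression model of Cook and Forzani (2009) when $n$ observations on $p$ predictors fall into slices of size $m$, which may stay bounded as $p$ grows. The dimension $d$ of the central subspace is fixed and known, the parameters are bounded and well conditioned, and $\lambda$ is a lower bound on the information per observation. A ridge version of the likelihood estimator has squared-angle risk asymptotically at most

$$R_\lambda=\frac{d(p-d)}{n\lambda}\cdot\frac{m\lambda+d+2}{(m-d-2)\lambda}$$

whenever $m\ge d+3$, $R_\lambda\to0$ and the ridge vanishes slowly. This order is minimax. As the conditioning bound is relaxed, the constant is also minimax if $m\to\infty$, or if $m$ and $\lambda$ are fixed and satisfy an explicit inequality that always holds for $d=1$. A polynomial-time algorithm attains the same risk if, up to logarithms, $n\lambda\gg p$ and $nm\lambda^2\gg p^2$. Statistical query algorithms and low-degree tests fail below the second threshold, while the likelihood needs only $p$ in place of $p^2$.

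**Key Words:** Central subspace, Incidental parameters, Matrix beta distribution, Minimax risk, Slicing.

## 1 Introduction

Sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and directional regression (Li and Wang, 2007) estimate the central subspace from moments of the predictors within slices of the response. Cook and Forzani (2009) derived the maximum likelihood estimator for predictors that are normal within slices. They called it LAD, for likelihood acquired directions, and showed that it is efficient when $p$ and the number of slices $h$ are fixed.

That theory cannot say what slicing costs. LAD fits a mean and a covariance matrix in every slice, so with many slices it faces the incidental parameter problem of Neyman and Scott (1948). Its likelihood is unbounded once a slice has $p$ or fewer observations. Cook and Forzani therefore advised using a few large slices. This is not possible when the response labels many small groups, and it can discard the signal when the inverse regression changes rapidly.

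For fixed $p$, SIR is $\sqrt n$-consistent with two observations per slice (Hsing and Carroll, 1992), while the SAVE matrix is inconsistent with bounded slices (Li and Zhu, 2007). For growing $p$, minimax rates are known for SIR (Lin, Li, Huang and Liu, 2021; Huang, Tian and Lin, 2023). Sharp thresholds for second-order spectral methods have been found by Defilippis et al. (2025) and Krzakala, Mergny and Piccolo (2026), whose optimal methods use a known predictor covariance and the true conditional second moments. To our knowledge, the best possible accuracy has not been determined when these moments are unknown and change freely from one small slice to the next.

In this article we determine it, for normal slices of equal size, fixed $d$ and bounded, well-conditioned parameters. The minimax risk has order $\min(1,R_\lambda)$, and a ridge version of LAD attains $R_\lambda$ when it is small. Under the further conditions of Theorem 2 no estimator has a better constant, even though the number of incidental parameters may be proportional to $n$. The first factor in $R_\lambda$ is the information bound for known slice parameters. The second is the price of slicing, and it does not involve $p$.

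The dimension $p$ does affect what slicing costs in computation. With $m$ and $\lambda$ fixed, the likelihood is consistent when $n\gg p$. Our polynomial-time algorithm needs about $p^2$ observations, and we prove that this is necessary, up to logarithms, in two standard restricted models of computation.

Several of the ideas have precedents. The ridge is that of Friedman (1989). Our lower bound rests on the fact that the LAD objective is an exact random-effects likelihood. An analogous fact is known for instrumental variables, with normal effects on the means (Chamberlain and Imbens, 2004; Kolesár, 2018). Gaps between statistical and computational limits are known for low-rank tensors and matrix collections with additive noise (Zhang and Xia, 2018; Agterberg, 2026).

Section 2 gives population results. Section 3 treats estimation, optimality and the slicing of a continuous response. Computation is considered in Section 4, and Section 5 describes what remains open. Proofs are in the appendix.

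We write $\mathrm{ave}$ for the average over slices, $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Symmetric matrices are compared in the positive semi-definite order. A matrix $B$ is semi-orthogonal if $B^TB=I$.

## 2 Population Results

Let $X_{yi}\in\mathbb R^p$, $y=1,\dots,h$, $i=1,\dots,m$, be independent, with $n=hm$, $h\ge2$, $p>d$ and $m\ge d+3$. Under the LAD model (Cook and Forzani, 2009, Prop. 2), an unknown invertible affine map carries every $X_{yi}$ to a pair of independent vectors

$$U_{yi}\sim N_d(\mu_y,\Delta_y),\qquad V_{yi}\sim N_{p-d}(0,I).\tag{1}$$

The target $\mathcal S$ is the span of the coefficient vectors of $U$. We standardize $U$ so that $\mathrm{ave}\,\mu_y=0$ and $\mathrm{ave}(\Delta_y+\mu_y\mu_y^T)=I$. The information matrix is

$$\Lambda=\mathrm{ave}\,\Delta_y^{-1}-I=\mathrm{ave}\{\mu_y\mu_y^T+(\Delta_y-I)\Delta_y^{-1}(\Delta_y-I)\},\tag{2}$$

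and $\mathcal S$ is the central subspace when $\Lambda>0$. For $K\ge1$, let $\Theta(\lambda,K)$ consist of the models with

$$\|\mu_y\|\le K,\qquad K^{-1}I\le\Delta_y\le KI,\qquad \lambda I\le\Lambda\le K\lambda I.\tag{3}$$

No smoothness in $y$ is assumed, and the affine map is unrestricted.

The loss $\ell$ of a $d$-dimensional estimate is the sum of the squared sines of its principal angles with $\mathcal S$, in the inner product of the marginal covariance matrix of $X$. In the coordinates $(U,V)$ the subspace $\mathcal S$ has basis $\eta=(I_d,0)^T$. A semi-orthogonal $B$ then has loss $\mathrm{tr}\,P$, where $P=I-\eta^TBB^T\eta$.

Let $S_y$ be the sample covariance matrix in slice $y$, with divisor $m$, and let $S$ be that of the whole sample, with divisor $n$. For full-rank $B\in\mathbb R^{p\times d}$ define

$$L_\varepsilon(B)=\log|B^TSB|-\mathrm{ave}\log|B^T(S_y+\varepsilon S)B|.\tag{4}$$

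This depends only on $\mathrm{span}(B)$. Apart from a constant, $nL_0/2$ is the partially maximized LAD log likelihood. The first proposition shows that small slices do not move the population maximum.

**Proposition 1** *In the coordinates $(U,V)$, let $L^*(B)=-\mathrm{ave}\,\mathrm E\log|B^TS_yB+\varepsilon I|$. There are positive $\varepsilon_0,c_0,C_0$, depending only on $d$ and $K$, for which the following holds throughout $\Theta(\lambda,K)$ when $\varepsilon\le\varepsilon_0$. For semi-orthogonal $B$, $L^*(\eta)-L^*(B)$ is a function $\Phi(P)$ satisfying*

$$c_0\lambda\,\mathrm{tr}P\le\Phi(P)\le C_0\lambda\,\mathrm{tr}P,$$

*and $\|\nabla\Phi(P)-\Lambda\|\le C_0\lambda(\varepsilon+\|P\|)$ for $\|P\|\le1/2$.*

The next proposition gives a distribution for $(\mu_y,\Delta_y)$ under which integrating out these parameters leads to the same objective function as maximizing over them. Put

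$$\omega=\frac{m\lambda+d+2}{m-d-2},\qquad b=\frac{m\lambda}{\omega},\qquad \gamma=1-\frac bm,\qquad \nu=m-1-b .$$

The inequality $b>d-1$ is equivalent to

$$m\lambda(m-2d-1)>(d-1)(d+2),\tag{5}$$

which always holds when $d=1$.

**Proposition 2** *Assume (5). Draw $\gamma\Delta$ from the matrix beta distribution $\mathrm{Beta}_d(\nu/2,b/2)$, and then draw $\mu$ from $N\{0,(\gamma^{-1}I-\Delta)/m\}$.*

1. *$\mathrm E\mu=0$, $\mathrm E(\Delta+\mu\mu^T)=I$ and $\mathrm E\Delta^{-1}=(1+\lambda)I$.*
2. *Let $\mathbb U\in\mathbb R^{m\times d}$ have conditionally independent $N(\mu,\Delta)$ rows and sample covariance matrix $\tilde\Delta$. Its marginal density is proportional to $|\tilde\Delta|^{-b/2}\exp(-\gamma\|\mathbb U\|_F^2/2)$.*
3. *If the slices are drawn independently in this way, the partially maximized log likelihood for $\mathcal S$ is $hbL_0/2$ plus a constant.*

## 3 Estimation of $\mathcal S$ when $d$ is Specified

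### 3.1 The ridge LAD estimator

The ridge LAD estimator is a global maximizer of (4) with $\varepsilon>0$. It is affine equivariant, and it exists almost surely when $n>p$, however small the slices. Define

$$R(\Lambda)=\frac{p-d}{n}\cdot\frac{m\,\mathrm{tr}\Lambda^{-1}+(d+2)\,\mathrm{tr}\Lambda^{-2}}{m-d-2}.$$

Then $R(\Lambda)\le R(\lambda I)=R_\lambda$ on $\Theta(\lambda,K)$.

**Theorem 1** *Fix $d$, $K$ and $\delta>0$. For every sufficiently small $\varepsilon>0$ there is an $r_0>0$ such that, whenever $R_\lambda\le r_0$, the ridge LAD estimator satisfies*

$$\mathrm E\,\ell\le(1+\delta)R(\Lambda)$$

*for every model in $\Theta(\lambda,K)$.*

Neither $\varepsilon$ nor $r_0$ depends on $p$, $h$, $m$ or $\lambda$. Along any sequence with $R_\lambda\to0$, letting $\varepsilon\to0$ slowly enough therefore replaces $1+\delta$ by $1+o(1)$.

### 3.2 Minimax optimality

Let $\mathcal M(\lambda,K)$ be the infimum, over all estimators, of the maximum of $\mathrm E\,\ell$ on $\Theta(\lambda,K)$.

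**Theorem 2** *Fix $d$ and $\delta,\kappa\in(0,1)$. There are positive $c,r_0,m_0,K_0$ such that the following hold for $K\ge K_0$ and $\lambda\le1/\kappa$.*

*(a) $\mathcal M(\lambda,K)\ge c\min(1,R_\lambda)$.*

*(b) Suppose that $R_\lambda\le r_0$. Suppose also that either $m\ge m_0$, or $\lambda\ge\kappa$ and (5) holds. Then $\mathcal M(\lambda,K)\ge(1-\delta)R_\lambda$.*

For large fixed $K$, uniformly consistent estimation is thus possible exactly when $R_\lambda\to0$, that is, when both $n\lambda/p$ and $nm\lambda^2/p$ diverge. In the cases covered by (b), the minimax risk and the maximum risk of ridge LAD both lie between $(1-\delta)R_\lambda$ and $(1+\delta)R_\lambda$.

For instance, take $d=\lambda=1$. The slicing factor is $(m+3)/(m-3)$, which equals 2 at $m=9$ and 1.2 at $m=33$, whatever the number of predictors.

### 3.3 Slicing and non-normality

Slicing a continuous response generally destroys normality within slices. Normality of $U$ can be dropped when $m\lambda$ is large.

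**Theorem 3** *In (1), replace normality of $U_{yi}$ by $\mathrm E\exp(\|U_{yi}\|^2/K^2)\le2$, allowing its distribution to depend on $i$. Let $\mu_y$ and $\Delta_y$ be the mean and covariance matrix of a randomly chosen member of slice $y$, standardized as before, and assume (3). For each $\delta>0$ and sufficiently small $\varepsilon>0$ there are $r_0$ and $M$, depending only on $d,K,\delta,\varepsilon$, such that ridge LAD satisfies*

$$\mathrm E\,\ell\le(1+\delta)(p-d)\,\mathrm{tr}(\Lambda^{-1})/n$$

*whenever $R_\lambda\le r_0$ and $m\lambda\ge M$.*

**Corollary 1** *Consider a random sample in which a real response $Y$ has a continuous distribution and (1) holds given $Y=y$. Let $\mu_y$ and $\Delta_y$ be fixed measurable curves, with $\mu_y$, $\Delta_y$ and $\Delta_y^{-1}$ bounded, $\mathrm EU=0$, $\mathrm{var}(U)=I$ and $\Lambda_\infty=\mathrm E\Delta_Y^{-1}-I>0$. Form slices from $m$ consecutive order statistics of $Y$. If $p/n\to0$, $h\to\infty$ and $m\to\infty$, then*

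$$\limsup_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \frac{n}{p-d}\,\mathrm E\,\ell\le\mathrm{tr}\,\Lambda_\infty^{-1}.$$

The right side is the inverse Fisher information bound when both curves are known. Every such slicing reaches it, including slicings with $m$ far below $p$.

## 4 Numerical Optimization

### 4.1 A polynomial-time estimator

Cook and Forzani (2009) observed multiple local maxima and started their iteration at a moment estimator. We do the same, using a start that avoids the bias of small slices.

Take three disjoint subsets of size $\lfloor m/3\rfloor$ from every slice. Standardize the predictors by the mean and covariance matrix of the pooled third subsets. For $j=1,2$, let $\bar Z_{yj}$ and $T_{yj}$ be the mean and second moment matrix of the standardized predictors in subset $j$, and put $N_{yj}=(\bar Z_{yj},\,T_{yj}-I)$. The starting value is the span of the $d$ leading eigenvectors of

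$$\mathrm{ave}(N_{y1}N_{y2}^T+N_{y2}N_{y1}^T)/2,\tag{6}$$

returned to the original scale. Next, in coordinates where $S=I$, run gradient ascent for (4) on the Grassmann manifold with a small constant step size. Stop when the gradient has norm at most $1/n$.

**Theorem 4** *Under the normal model, with $d,K,\delta,\varepsilon$ as in Theorem 1, the ascent stops within $O(n^2)$ steps. There is a constant $C$ such that its output satisfies the bound of Theorem 1 whenever*

$$n\lambda\ge Cp\log^3n\qquad\text{and}\qquad nm\lambda^2\ge Cp^2\log^3n .$$

### 4.2 Limits of computation

The second condition asks that the number of within-slice pairs exceed $p^2/\lambda^2$, while Theorem 1 asks only for $p/\lambda^2$. We now show that the larger order is needed by two broad classes of methods.

Let $\lambda\le1/4$ and let $\Pi$ be the projection onto $\mathcal S$. Under $\mathbb P_{\mathcal S}$, a slice consists of $m$ independent $N(0,I+s\sqrt\lambda\,\Pi)$ vectors that share one fair random sign $s$. A sample of $h$ slices has $\Lambda=\lambda(1-\bar s^2)I/(1-\lambda)$, so it belongs to $\Theta(3\lambda/4,3)$ with probability at least $1-2e^{-h/8}$. Under $\mathbb P_0$ all observations are $N(0,I)$.

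A statistical query algorithm (Kearns, 1998) adaptively requests expectations of functions of one slice, each bounded by 1 in absolute value. Each answer may be in error by $h^{-1/2}$, the order of the sampling error.

**Theorem 5** *Let $\mathcal S$ be uniformly distributed and put $q=p/(\lambda\sqrt{nm})$. There are $c,C>0$, depending only on $d$, for which the following hold.*

*(a) For any algorithm making $k$ queries to $\mathbb P_{\mathcal S}$, there are permissible answers under which $\mathrm E\,\ell\ge d-d^2/p-3dke^{-cq}$.*

*(b) Any polynomial $f$ of degree $k\le cq$ in the data satisfies $|\mathrm Ef-\mathrm E_0f|\le C(k/q)\,\mathrm{var}_0^{1/2}(f)$.*

A random guess has risk $d-d^2/p$. Hence if $nm\lambda^2=o(p^2/\log^2p)$, polynomially many queries do essentially no better than guessing. In the same range, polynomials of logarithmic degree cannot separate the regression from pure noise.

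## 5 Discussion

The statistical cost of slicing is governed by $d$, and its computational cost by $p$. A slice size that is large relative to $(d+2)(1+1/\lambda)$ makes the slicing factor close to one. The algorithm of Section 4.1 also needs $m$ to exceed roughly $p^2/(n\lambda^2)$. Both requirements can be met with $m$ much smaller than $p$.

The results have several restrictions. We assume equal slices, known $d$, the bounds (3) and normal $V$. For bounded $m$, we determine only the order of the minimax risk when (5) fails or $\lambda\to0$. Theorem 5 concerns two restricted models of computation, and it is not a proof of hardness for all polynomial-time algorithms.

## A Appendix: Proofs and Justifications

### A.1 Proof of Proposition 1

Put $M_y=\Delta_y-I$ and $Q=I-P$. The covariance matrix of $B^TX_{yi}$ has the same eigenvalues as $I+Q^{1/2}M_yQ^{1/2}$, and these lie in $[K^{-1},K]$. Let $mW$ be standard Wishart with $m-1$ degrees of freedom. Then

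$$-\mathrm E\log|\Delta^{1/2}W\Delta^{1/2}+\varepsilon I|=-\log|\Delta|+e(\Delta),\qquad e(\Delta)=-\mathrm E\log|W+\varepsilon\Delta^{-1}|.$$

Since $e$ is orthogonally invariant, $\Phi=\Phi_0+\Phi_1$ with

$$\Phi_0=\mathrm{ave}\{\log|I+QM_y|-\log|I+M_y|\},\qquad \Phi_1=\mathrm{ave}\{e(I+M_y)-e(I+Q^{1/2}M_yQ^{1/2})\}.$$

Using $\mathrm{ave}\,M_y=-\mathrm{ave}\,\mu_y\mu_y^T$,

$$\nabla\Phi_0(P)=\mathrm{ave}\{\mu_y\mu_y^T+M_yQ^{1/2}(I+Q^{1/2}M_yQ^{1/2})^{-1}Q^{1/2}M_y\}\ge0 .$$

By (2) and (3), $\mathrm{ave}(\|\mu_y\|^2+\|M_y\|^2)\le C_0\lambda$. The gradient is therefore within $C_0\lambda\|P\|$ of $\Lambda$. It is at least $\Lambda/(2K^2)$ when $Q\ge I/2$. Integrating from $0$ to $P$ gives $\lambda\,\mathrm{tr}P/(4K^2)\le\Phi_0\le C_0\lambda\,\mathrm{tr}P$.

Next, $\|\varepsilon(W+\varepsilon\Delta^{-1})^{-1}\|\le\min(K,\varepsilon\|W^{-1}\|)$ and $\mathrm E\,\mathrm{tr}W^{-1}\le d(d+3)$. So the first two derivatives of $e$ are bounded by $C_0\varepsilon$. By invariance, $e(I+M)=e(I)+\beta\,\mathrm{tr}M+e_2(M)$, where $|\beta|\le C_0\varepsilon$ and $\|\nabla e_2(M)\|\le C_0\varepsilon\|M\|$.

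The linear part contributes $\beta\,\mathrm{tr}(P\,\mathrm{ave}M_y)$ to $\Phi_1$. Since $\|Q^{1/2}MQ^{1/2}-M\|\le2\|M\|\|P\|$, we get $|\Phi_1|\le C_0\varepsilon\lambda\,\mathrm{tr}P$. The chain rule likewise gives $\|\nabla\Phi_1\|\le C_0\varepsilon\lambda$ for $\|P\|\le1/2$. This proves the proposition. The proof also applies with $W$ replaced by $I$.

### A.2 Proof of Proposition 2

Direct calculation gives

$$\gamma=\frac{(d+2)(1+\lambda)}{m\lambda+d+2},\qquad \nu+1=\gamma m,\qquad \nu-d-1=\frac{(d+2)(m-d-2)}{m\lambda+d+2}.\tag{7}$$

Thus $\nu$ and $b$ both exceed $d-1$, and the beta distribution exists.

Given $\Delta$, the sample mean $\bar U$ is $N\{0,I/(\gamma m)\}$ and is independent of $\tilde\Delta$. The same is then true marginally. By the Wishart–beta decomposition (Muirhead, 1982, Thm. 3.3.1), $m\tilde\Delta$ has the eigenvalue distribution of a $W_d(\nu,I/\gamma)$ matrix. Being orthogonally invariant, it has that Wishart distribution.

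For a $N(0,I/\gamma)$ sample, $\bar U$ has the same distribution as here, and the Wishart degrees of freedom are $m-1$. By sufficiency, the ratio of the two densities of $\mathbb U$ is the ratio of the two Wishart densities, which is proportional to $|\tilde\Delta|^{-b/2}$. This is part 2.

Part 1 follows from (7), because $\mathrm E(\tilde\Delta+\bar U\bar U^T)=(\nu+1)I/(\gamma m)$ and

$$\frac{\mathrm E\Delta^{-1}}{m-d-2}=\mathrm E(m\tilde\Delta)^{-1}=\frac{\gamma I}{\nu-d-1}.$$

For part 3, let $U$ have coefficient matrix $B$ and put $\Gamma=B^TSB$. Maximizing over the location and the definition of $V$ leaves, apart from a constant,

$$\frac n2\log|\Gamma|-\frac{\gamma n}2\mathrm{tr}\,\Gamma-\frac b2\sum_y\log|B^TS_yB|=\frac{hb}2L_0(B)+\frac{\gamma n}2(\log|\Gamma|-\mathrm{tr}\,\Gamma).$$

The last term is maximized by a basis with $\Gamma=I$.

### A.3 A uniform approximation

In A.3–A.6 we use the coordinates $(U,V)$. Constants $c_0,C_0$ depend only on $d$ and $K$, while $c$, $C$ and $O(\cdot)$ may also depend on $\varepsilon$. Put

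$$\sigma^2=\lambda+1/m,\qquad r=\sigma\sqrt{p/n}\,/\lambda,\qquad u=pr^{-1/4},\qquad \rho=\sqrt{u/n}.$$

Both $R_\lambda$ and $R(\Lambda)$ lie between $c_0r^2$ and $C_0r^2$, so we may take $r$ small. We have

$$\sigma\rho=\lambda r^{7/8},\qquad \rho\le\lambda^{1/2}r^{7/8}\le\sigma r^{7/8},\qquad 1/n\le\lambda r^2 .\tag{8}$$

The numbers $s_y=\sigma+\|\mu_y\|+\|M_y\|$ satisfy $s_y\le C_0$ and $\mathrm{ave}\,s_y^2\le C_0\sigma^2$.

Let $\bar X_y$ be the slice mean and put $T_y=S_y+\bar X_y\bar X_y^T$. Let $t=(B,D,F)$ range over the set where $B,D\in\mathbb R^{p\times d}$, $B^TB=I$, $B^TD=0$, $\|D\|_F\le1$, and $F$ is a symmetric $d\times d$ matrix with $\|F\|\le1$. With $\sigma'=\min(\sigma,1/2)$, define

$$\Gamma=I+\sigma'F,\qquad W_y(t)=(B^TS_yB+\varepsilon\Gamma)^{-1}.$$

Write $\tilde\Delta_y=\eta^TS_y\eta$ and

$$W_y^\circ=(\tilde\Delta_y+\varepsilon I)^{-1}-\frac I{1+\varepsilon},\qquad J=\mathrm{ave}\,\mathrm EW_y^\circ,\qquad N=\frac I{1+\varepsilon}-\varepsilon J .$$

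Since $\|W_y^\circ\|\le C\|\tilde\Delta_y-I\|$, we have $\|J\|\le C\sigma$. Finally, let

$$f_y(t)=\log|\Gamma|+\log|W_y|+\frac{\mathrm{tr}(B^TT_yB-\Gamma)}{1+\varepsilon},\qquad g_y(t)=\mathrm{tr}\{D^T(S_yBW_y-T_yBN)\}.$$

For any such function $\varphi_y$, write $\bar\varphi=\mathrm{ave}\,\varphi_y$, $\varphi^*(t)=\mathrm E\bar\varphi(t)$ and $\varphi^c=\bar\varphi-\varphi^*$.

**Lemma 1** *Assume the model of Theorem 1 or of Theorem 3. Let $\varphi_y$ be $f_y$, $g_y$ or an entry of $\sigma'W_y$.*

*(i) Outside an event of probability $Ce^{-u}$,*

$$\sup_t|\varphi^c(t)|\le C\sigma\rho,\qquad \sup_{\|t-t'\|\le r^{3/4}}|\varphi^c(t)-\varphi^c(t')|\le C\lambda r^{5/4}.$$

*(ii) Replacing $\bar X_y$ and $T_y$ by their expectations changes $\varphi^*$ by a function whose absolute value and Lipschitz constant are at most $C/m$.*

*(iii) $W^*$ and $\partial g^*/\partial\Gamma$ are Lipschitz in $t$ with constant $C\sigma$.*

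*Proof.* Fix $t\ne t'$ and let $\alpha=\|t-t'\|$. Let $O$ be an orthonormal basis for the span of the columns of $B,B',D,D'$. Let $\Xi$ be the sample second moment matrix of $(1,O^TX_{yi})$ in slice $y$. Its order is at most $4d+1$. By Bernstein's inequality, $\|\Xi-\mathrm E\Xi\|\le\xi/\sqrt m+\xi^2/m$ for a variable $\xi\ge1$ with $\Pr(\xi>v)\le Ce^{-cv^2}$.

We can write $\varphi_y(t)=\psi(x)$, where

$$x=(B^T\bar X_y,\ D^T\bar X_y,\ B^TT_yB-I,\ D^TT_yB,\ \Gamma-I).$$

Here $x$ lies in the convex set on which $I+x_3\ge x_1x_1^T$ and $\|x_5\|\le1/2$. On bounded parts of this set, $\psi$ has bounded derivatives through order three. Moreover $\|\nabla\psi(0)\|\le C\sigma$: this gradient vanishes for $f$, and for $g$ its only nonzero block is $\varepsilon J$.

Let $x'$ correspond to $t'$ and put $z=(x',(x-x')/\alpha)$. Since $B^TB=I$ and $B^TD=0$ at both points, the identity part of $\mathrm ET_y$ cancels, and $\|\mathrm Ez\|\le Cs_y$. Also $\|z-\mathrm Ez\|\le C(\xi/\sqrt m+\xi^2/m)$.

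Regard $\{\psi(x)-\psi(x')\}/\alpha$ as a function $\chi(z)$. It has bounded second derivatives on bounded sets, and $\|\nabla\chi(\mathrm Ez)\|\le Cs_y$. For $\xi\le\sqrt m$, Taylor's theorem gives

$$\chi(z)=\chi(\mathrm Ez)+\nabla\chi(\mathrm Ez)^T(z-\mathrm Ez)+O(\xi^2/m).\tag{9}$$

The maps $(Z,\Gamma)\mapsto(Z^TZ+\varepsilon\Gamma)^{-1}$ and $(Z,\Gamma)\mapsto Z(Z^TZ+\varepsilon\Gamma)^{-1}$ are bounded and Lipschitz, uniformly in the number of rows of $Z$. Take $Z$ to be the centered slice data times $B/\sqrt m$. This shows that $|\chi(z)|\le C(1+\|\Xi\|)$. Hence (9) also holds for $\xi>\sqrt m$, where each of its terms is $O(\xi^2/m)$. The same expansion holds for $\psi(x)$ itself, and taking expectations proves (ii).

By (9), $\chi(z)-\chi(\mathrm Ez)$ is a sum of two terms, bounded by $Cs_y\xi/\sqrt m$ and $C\xi^2/m$. The first is sub-Gaussian and the second is sub-exponential. The slices are independent and $\sigma^2\ge1/m$, so Bernstein's inequality gives

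$$\Pr\{|\varphi^c(t)-\varphi^c(t')|>C\alpha(\sigma\sqrt{v/n}+v/n)\}\le2e^{-v}.$$

The same bound holds for $\varphi^c(t)$, with $\alpha=1$.

For such increments, Dirksen (2015, Thm. 3.5) bounds the oscillation over an index set of diameter $a$, with probability $1-e^{-u}$, by

$$C\int_0^a\Big[\sigma\sqrt{\{u+\log\mathcal N(v)\}/n}+\{u+\log\mathcal N(v)\}/n\Big]dv,$$

where $\mathcal N$ is the covering number. Here $\log\mathcal N(v)\le Cp\log(C/v)$, which gives the first bound in (i). For the second, index the process by pairs $(t,t')$ and truncate the metric at $r^{3/4}$. The resulting bound is $Cr^{3/4}\log(C/r)\sigma\rho\le C\lambda r^{5/4}$.

For (iii), the entries of $W_y$ and $\partial g_y/\partial\Gamma$ are also smooth in $x$ and obey the same envelope. Their increments are at most $C\alpha(s_y+\xi/\sqrt m+\xi^2/m)$, and the average expectation of this bound is at most $C\alpha\sigma$. $\square$

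### A.4 Proof of Theorem 1

Let $\mathcal E$ be the event on which Lemma 1(i) holds and $\|\mathrm{ave}\,T_y-I\|+\|\mathrm{ave}\,\bar X_y\|\le C\rho$. The last bound follows from Bernstein's inequality and a net of the unit sphere. Thus $\Pr(\mathcal E^c)\le Ce^{-u}=o(r^2)$, and since $\ell\le d$ we may work on $\mathcal E$.

We bound the loss of any semi-orthogonal $B$ satisfying

$$L_\varepsilon(B)\ge L_\varepsilon(\eta)-\varepsilon\lambda,\qquad \|\nabla L_\varepsilon(B)\|_F\le2/n.\tag{10}$$

A global maximizer satisfies (10).

*Localization.* For any semi-orthogonal $B$, choose $F$ so that $\Gamma=B^TSB$. Then $\|\Gamma-I\|\le C\rho$, $\|F\|\le Cr^{7/8}$ and $L_\varepsilon(B)=\bar f(B,0,F)+O(\rho^2)$. By Lemma 1(iii) and $\|J\|\le C\sigma$,

$$\partial f^*/\partial\Gamma=\Gamma^{-1}-\varepsilon W^*-I/(1+\varepsilon)=O(\sigma).$$

Since $f^*(B,0,0)=L^*(B)$, Lemma 1(i) gives, uniformly in $B$,

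$$L_\varepsilon(\eta)-L_\varepsilon(B)=\Phi(P)+O(\lambda r^{7/8}).\tag{11}$$

By Proposition 1, (10) therefore implies $\ell\le C_0\varepsilon$ when $r$ is small.

*The likelihood equation.* Choose the basis as $B=(a,A^T)^T$ with $a=(I-A^TA)^{1/2}$, so that $P=A^TA$ and $\ell=\|A\|_F^2$. For $G\in\mathbb R^{(p-d)\times d}$ with $\|G\|_F\le1$, let

$$D_0=(0,G^T)^T,\quad D=(I-BB^T)D_0,\quad t=(B,D,F),\quad t_0=(\eta,D_0,0).$$

Then $\|t-t_0\|\le C\alpha$, where now $\alpha=\|A\|_F+r^{7/8}$. Differentiating (4) in the direction $D$ gives

$$-\tfrac12\partial_DL_\varepsilon(B)=\bar g(t)+\mathrm{tr}\{D^TSB(N-\Gamma^{-1}+\varepsilon\bar W(t))\}+O(\rho^2).$$

We have $\|D^TSB\|\le C\rho$. By Lemma 1,

$$N-\Gamma^{-1}+\varepsilon\bar W(t)=I-\Gamma^{-1}+\varepsilon\{\bar W(t)-W^*(t_0)\}=O(\rho+\sigma\alpha).$$

It follows from (8) and (10) that $\bar g(t)=O(\sigma\rho\alpha)$.

Both $g^*$ and $\partial g^*/\partial\Gamma$ vanish at $t_0$, because $V$ is centered and independent of $U$. Lemma 1(iii) then gives $g^*(t)=g^*(B,D,0)+O(\sigma\rho\alpha)$. The derivative of $P$ in the direction $D$ is $a(A^TG+G^TA)a$, so

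$$g^*(B,D,0)=-\tfrac12\partial_DL^*(B)=\mathrm{tr}(G^TAH),\qquad H=a\nabla\Phi(P)a .$$

Proposition 1 gives $\|H-\Lambda\|\le C_0\varepsilon\lambda$. We have shown that, uniformly in $G$,

$$\mathrm{tr}(G^TAH)+g^c(t)=O(\sigma\rho\alpha).\tag{12}$$

The first bound in Lemma 1(i) now yields $\|A\|_F\le Cr^{7/8}$. Thus $\|t-t_0\|\le r^{3/4}$, and the second bound lets us replace $g^c(t)$ by $g^c(t_0)$.

Let $\mathbb U_y$ and $\mathbb V_y$ be the data matrices of slice $y$, and let $\mathbb U_y^\circ$ be $\mathbb U_y$ with its columns centered. Then $g^c(t_0)=\mathrm{tr}(G^T\Psi)$, where

$$\Psi=\frac1n\sum_y\mathbb V_y^T(Z_y+\varepsilon\mathbb U_yJ),\qquad Z_y=\mathbb U_y^\circ W_y^\circ-\frac{1_m\bar U_y^T}{1+\varepsilon}.$$

Consequently $\|AH+\Psi\|_F\le C\lambda r^{5/4}$, and

$$\ell^{1/2}\le(1+C_0\varepsilon)\|\Psi\Lambda^{-1}\|_F+Cr^{5/4}.\tag{13}$$

*The variance.* Since $W_y^\circ=(I-\tilde\Delta_y)(\tilde\Delta_y+\varepsilon I)^{-1}/(1+\varepsilon)$,

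$$Z_y^TZ_y/m\le\tilde\Delta_y^{-1}-2I+\tilde\Delta_y+\bar U_y\bar U_y^T .$$

As $\mathrm E\tilde\Delta_y^{-1}=m\Delta_y^{-1}/(m-d-2)$, the right side has average expectation

$$\Omega=\frac{m\Lambda+(d+2)I}{m-d-2}.$$

The Cauchy–Schwarz inequality also gives $\|J\|^2\le\mathrm{tr}\,\Omega\cdot\mathrm{ave}\,\mathrm E\,\mathrm{tr}\tilde\Delta_y^{-1}\le C_0\sigma^2$, with a constant free of $\varepsilon$. Conditioning on the $\mathbb U_y$ and using Minkowski's inequality,

$$(\mathrm E\|\Psi\Lambda^{-1}\|_F^2)^{1/2}\le\{(p-d)\,\mathrm{tr}(\Lambda^{-1}\Omega\Lambda^{-1})/n\}^{1/2}+C_0\varepsilon r\le(1+C_0\varepsilon)R(\Lambda)^{1/2}.$$

Substitute this in (13), and choose first $\varepsilon$ and then $r_0$ small.

### A.5 Proofs of Theorem 3 and Corollary 1

Repeat A.4, defining $L^*$ and $\Phi$ with $S_y$ replaced by $\mathrm{diag}(\Delta_y,I)$. Proposition 1 still applies, as noted in A.1.

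By Lemma 1(ii), the change adds $O(1/m)$ to (11). It adds $O(\|A\|_F/m)$ to (12), because both versions of $g^*$ vanish at $t_0$. For $m\lambda\ge M$ with $M$ large, these errors are at most $\varepsilon\lambda$ and $\varepsilon\lambda\|A\|_F$. Hence (13) persists.

The expansion used in (9) also applies to $W_y^\circ$ and $Z_y^TZ_y/m$. It gives $\|J\|\le C_0\lambda^{1/2}+C/m$ and $\mathrm{ave}\,\mathrm EZ_y^TZ_y/m\le\Lambda+(C/m)I$. The last step of A.4 then proves Theorem 3.

For the corollary, let $\vartheta(y)=(\mu_y,\Delta_y+\mu_y\mu_y^T)$ and fix $\delta'>0$. Choose a bounded step function, with $k$ jumps say, whose distance from $\vartheta$ in $L^1$ of the law of $Y$ is at most $\delta'$. By Hoeffding's inequality, the empirical distance is at most $2\delta'$ outside an event of probability $e^{-cn}$.

At most $k$ slices contain a jump. So the average distance between $\vartheta(Y_i)$ and its slice mean is at most $4\delta'+Ck/h$. Another application of Hoeffding's inequality shows that, for large $h$, the sliced information matrix is within $C\delta'$ of $\Lambda_\infty$. Likewise the marginal covariance matrix of $U$, given the responses, is within $C\delta'$ of $I$.

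Changing an inner product by a factor between $1-C\delta'$ and $1+C\delta'$ changes $\ell$ by a factor $1+O(\delta')$. Apply Theorem 3 conditionally on the responses, and let $\delta'\to0$.

### A.6 Proof of Theorem 4

Outside an event of probability $Ce^{-u}$, the pooled third subsets have mean $O(\rho)$ and covariance matrix $I+O(\rho)$. Condition on these subsets. Up to a common rotation, $N_{yj}=\bar N_y+E_{yj}$, where the $E_{yj}$ are independent and centered, and

$$\bar N_y=\big(\eta\mu_y,\ \eta(M_y+\mu_y\mu_y^T)\eta^T\big)+O(\rho).$$

The mean of (6) is therefore within $C\lambda r^{7/8}$ of

$$\eta\,\mathrm{ave}\{\mu_y\mu_y^T+(M_y+\mu_y\mu_y^T)^2\}\,\eta^T .$$

The nonzero eigenvalues of this matrix are at least $c_0\lambda$. This follows from (2) and the inequality $\|M_yv\|^2\le2\|(M_y+\mu_y\mu_y^T)v\|^2+2K^2(\mu_y^Tv)^2$.

Let $Y_y$ be the centered summands of (6), including the factor $1/h$, and put $k=\lceil2\log n\rceil$. Chen, Gittens and Tropp (2012, Thm. A.1), with symmetrization, give

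$$\Big(\mathrm E\big\|\textstyle\sum Y_y\big\|^k\Big)^{1/k}\le C\sqrt k\,\big\|\textstyle\sum\mathrm EY_y^2\big\|^{1/2}+Ck\,(\mathrm E\max\|Y_y\|^k)^{1/k}.$$

Standard bounds for normal samples give

$$\|\mathrm E(E_{yj}E_{yj}^T)\|+\|\mathrm E(E_{yj}^TE_{yj})\|\le Cp/m,\qquad(\mathrm E\|E_{yj}\|^k)^{1/k}\le C(\sqrt{pk/m}+pk/m).$$

Also $\mathrm{ave}\|\bar N_y\|^2\le C\lambda$ and $\|\bar N_y\|\le C\min(1,\sqrt{h\lambda})$. Since $h^{1/k}\le C$, the moment bound is at most

$$C\Big\{\sqrt{\lambda pk^3/n}+\sqrt{p^2k/(nm)}+pk^2/n+p^2k^3/(nm)\Big\}.$$

With a large constant in the theorem, this is an arbitrarily small multiple of $\lambda$, and $r$ is small as well.

Markov's inequality and the Davis–Kahan theorem now make the loss of the starting value smaller than any prescribed constant, outside an event of probability $n^{-2}=o(r^2)$. By (11), the start satisfies the first condition of (10).

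When $S=I$, we have $\mathrm{ave}\,S_y\le I$. Then $L_\varepsilon$ is bounded and, by the Lipschitz property used in A.3, has second derivative bounded by $C$ along unit-speed geodesics. Each ascent step raises $L_\varepsilon$ by at least $c$ times the squared norm of the gradient. The ascent therefore stops within $Cn^2$ steps. On $\mathcal E$, gradient norms in the two coordinate systems differ by a factor of at most 2. The output thus satisfies (10), and A.4 applies.

### A.7 Proof of Theorem 2

*A Bayes bound.* Take the affine map to be a uniformly random rotation. Draw the $\theta_y=(\mu_y,\Delta_y)$ independently from a compactly supported prior that is invariant under rotations of $\mathbb R^d$. For one slice define

$$\zeta_\theta=(\mathbb U-1_m\mu^T)\Delta^{-1}-\mathbb U,\qquad \zeta=\mathrm E(\zeta_\theta\mid\mathbb U),\qquad j=\mathrm E\|\zeta\|_F^2/d .$$

The marginal likelihood depends only on $\mathcal S$. The score of one slice on the Grassmann manifold is $-\mathbb V^T\zeta$. The total score therefore has mean squared norm $d(p-d)hj$.

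We use the argument behind the van Trees inequality (Gill and Levit, 1995). Fix an estimate, and regard its loss $\ell_I$ in the usual inner product as a function of $\mathcal S$. Let $\hat\Pi$ be the projection onto the estimate. Rotating a basis vector $v$ of $\mathcal S$ toward a basis vector $w$ of $\mathcal S^\perp$ gives first and second derivatives $-2v^T\hat\Pi w$ and $2(v^T\hat\Pi v-w^T\hat\Pi w)$. Summing over such pairs, $\|\nabla\ell_I\|^2\le4\ell_I$, and the Laplacian of $\ell_I$ is $2\{d(p-d)-p\ell_I\}$.

Integration by parts and the Cauchy–Schwarz inequality yield

$$d(p-d)-p\,\mathrm E\ell_I\le\{d(p-d)hj\,\mathrm E\ell_I\}^{1/2},$$

and hence

$$\mathrm E\ell_I\ge\frac{d(p-d)}{hj+2p}.\tag{14}$$

The same proof applies to fixed slices with $\mu_y=0$ and scalar matrices $\Delta_y$. Use one scalar on $\lfloor h/2\rfloor$ slices and another on the rest, chosen to have average 1 and $\Lambda=\lambda I$. Then $hj$ is replaced by $n\lambda$, and for $K\ge3(1+\lambda)$,

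$$\mathcal M(\lambda,K)\ge d(p-d)/(n\lambda+2p).\tag{15}$$

*Returning to $\Theta(\lambda,K)$.* For random slices, let $\bar\mu=\mathrm{ave}\,\mu_y$, and let $I+F$ be the marginal covariance matrix of $U$ given the $\theta_y$. Let $\Lambda^\#$ be the last expression in (2). After standardization, the information matrix is

$$(I+F)^{1/2}\{\Lambda^\#-\bar\mu\bar\mu^T-F^2(I+F)^{-1}\}(I+F)^{1/2}.\tag{16}$$

Put $\lambda'=(1+\delta)\lambda$. For each prior below, Hoeffding's inequality will show that, outside an event of probability $Ce^{-ch}$,

$$\|\Lambda^\#-\lambda'I\|/\lambda,\qquad\|\bar\mu\|/\sqrt\lambda,\qquad\|F\|/\sqrt\lambda\tag{17}$$

are all less than a sufficiently small multiple of $\delta$. By (16), the model then belongs to $\Theta(\lambda,K)$ for large $K$, and $\ell\ge(1-\delta)\ell_I$.

For these priors $j$ is bounded, so (14) is at least $c/h$. The exceptional event is therefore negligible for large $h$. In part (b), $h$ is large whenever $m\lambda$ is bounded and $r_0$ is small. It remains to treat three cases, in which $M$ is large and $\kappa_0\le\kappa$ is small.

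*Case 1: $m\lambda>M$.* Then $m>M\kappa$, and the slicing factor in $R_\lambda$ is close to one. Part (b) follows from (15).

*Case 2: $\kappa_0\le m\lambda\le M$.* Under either hypothesis of (b), condition (5) holds once $m_0$ is large. Use the prior of Proposition 2 with $\lambda'$ in place of $\lambda$, and define $\omega,b,\gamma,\nu$ accordingly. Differentiating the marginal density gives

$$\zeta=(b/m)(\mathbb U^\circ\tilde\Delta^{-1}-\mathbb U).$$

The calculation of $\Omega$ in A.4 then gives

$$j=(b/m)^2m\omega=m\lambda'^2/\omega .$$

Thus $d(p-d)/(hj)=R_{\lambda'}$, which is the required value. We must still truncate the prior. Let

$$T=\mathrm E(\|\zeta_\theta\|_F^2\mid\theta)=m\{\mathrm{tr}(\Delta^{-1}-2I+\Delta)+\|\mu\|^2\}.$$

Let $\tilde T$ be the same expression in $(\bar U,\tilde\Delta)$. Then $T\le\mathrm E(\tilde T\mid\theta)$.

Marginally, $(\nu+1)\tilde\Delta$ is $W_d(\nu,I)$. By (7), $\gamma$ and $\nu-d-1$ are bounded away from zero, and $m=(\nu+1)/\gamma$. Hence $\mathrm E\tilde T^{1+\beta}$ is uniformly bounded for some $\beta>0$. For bounded $\nu$, this holds because inverse Wishart moments are finite below order $(\nu-d+1)/2$. For large $\nu$, it follows from Hölder's inequality and the bounded moments of $\sqrt\nu(\tilde\Delta-I)$ and $\tilde\Delta^{-1}$. Since $\zeta_\theta$ is conditionally normal, both $T$ and $\|\zeta_\theta\|_F^2$ are uniformly integrable.

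Condition the prior on $\mathcal A=\{T\le L\}$, and put $\pi=\Pr(\mathcal A\mid\mathbb U)$. The new value of $dj$ is

$$\Pr(\mathcal A)^{-1}\,\mathrm E\{\|\mathrm E(\zeta_\theta1_{\mathcal A}\mid\mathbb U)\|_F^2/\pi\}.$$

Where $\pi\ge1-\delta$, the integrand is at most $\|\zeta-\mathrm E(\zeta_\theta1_{\mathcal A^c}\mid\mathbb U)\|_F^2/(1-\delta)$. The remaining event has probability at most $\Pr(\mathcal A^c)/\delta$, and there the integrand is at most $\mathrm E(\|\zeta_\theta\|_F^2\mid\mathbb U)$. The original $j$ is bounded below. By uniform integrability, truncation at a large $L$ therefore multiplies it by at most $1+O(\delta)$.

Finally, consider the three variables

$$m\{\Delta^{-1}-2I+\Delta+\mu\mu^T\},\qquad\sqrt m\,\mu,\qquad\sqrt m(\Delta+\mu\mu^T-I).$$

Their means are $m\lambda'I$, $0$ and $0$, and their norms are at most $C(1+T)$. After truncation they are bounded and have nearly the same means. This gives the required bounds on (17).

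*Case 3: $m\lambda<\kappa_0$.* Put $\tau^2=m\lambda'/(d+2)$, $\Delta=I+x/\sqrt m$ and $\mu=w/\sqrt m$. Take $x$ uniform on the symmetric matrices with $\|x\|_F^2=d(d+1)\tau^2$. Take $w$ independent and uniform on the sphere $\|w\|^2=d\tau^2$. For symmetric $Z$,

$$\mathrm E\{x\,\mathrm{tr}(xZ)\}=2\tau^2Z,\qquad\mathrm Ex^2=(d+1)\tau^2I,\qquad\mathrm Eww^T=\tau^2I.$$

Since $x/\tau$ and $w/\tau$ are bounded and centered, the bounds on (17) follow for small $\kappa_0$.

Let $Z=\sqrt m(\mathbb U^T\mathbb U/m-I)$ and $z=\sqrt m\,\bar U$. The variable $v=1+\|Z\|+\|z\|$ is uniformly sub-exponential. The log likelihood ratio of $\theta$ to $(0,I)$ is

$$\tfrac12\mathrm{tr}(xZ)+w^Tz+O(\tau^2v).$$

The posterior density relative to the prior is thus $1+\frac12\mathrm{tr}(xZ)+w^Tz+O(\tau^2v^2e^{C\tau v})$. Also $\zeta_\theta=-(\mathbb Ux+1_mw^T)/\sqrt m+O(\tau^2v/\sqrt m)$. Multiplying and averaging over the prior gives

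$$\zeta=-\tau^2(\mathbb UZ+1_mz^T)/\sqrt m$$

with root mean square error $O(\tau^3+\tau^2/\sqrt m)$. Now $\mathrm E\,\mathrm{tr}Z^2=d(d+1)+O(\tau)$ and $\mathrm E\|z\|^2=d+O(\tau)$, so

$$j=\frac{(m\lambda')^2}{d+2}\{1+O(\tau+m^{-1/2})\}.\tag{18}$$

For small $\kappa_0$ and large $m$, this is $m\lambda^2\{1+O(\delta)\}/\omega$. Rescaling $\delta$ completes the proof of (b).

Part (a) follows from (15) if $m\lambda\ge\kappa_0$ or $h$ is bounded. Otherwise it follows from (14) and (18), which gives $j\le C(m\lambda)^2$ for every $m$.

### A.8 Proof of Theorem 5

We use the correlation method of Feldman et al. (2017) and the low-degree calculation described by Kunisky, Wein and Bandeira (2019).

Let $\mathcal L_{\mathcal S}$ be the likelihood ratio of one slice with respect to $\mathbb P_0$. Let $x_1,\dots,x_d$ be the squared cosines of the angles between $\mathcal S$ and $\mathcal S'$, and let $x$ be their sum. A Gaussian integral gives

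$$\chi:=\mathrm E_0\mathcal L_{\mathcal S}\mathcal L_{\mathcal S'}-1=\tfrac12\{F(\lambda)+F(-\lambda)\}-1,\qquad F(z)=\prod_i(1-zx_i)^{-m/2}.$$

Taylor's theorem gives $0\le\chi\le Cm^2\lambda^2x^2e^{m\lambda x}$.

For independent uniform subspaces, $x$ is a sum of $d^2$ squared inner products of uniform unit vectors. Each has moments at most those of a chi-squared variable on one degree of freedom, divided by $p$. Consequently, for $v\ge1$,

$$\mathrm Ee^{px/(4d^2)}\le\sqrt2,\qquad(\mathrm Ex^v)^{1/v}\le Cv/p .\tag{19}$$

For (a), put $v=cq$. We may assume $v\ge1$, since otherwise the claim is trivial. As $vm\lambda=cp/\sqrt h$, (19) and the Cauchy–Schwarz inequality give $(\mathrm E\chi^v)^{1/v}\le Cc^2/h$.

Let $\mathcal A$ be a set of subspaces of measure at least $e^{-v}$. By Hölder's inequality, the mixture of $\mathbb P_{\mathcal S}$ over $\mathcal A$ has chi-squared divergence from $\mathbb P_0$ at most $e^2Cc^2/h$. This is less than $1/h$ for small $c$. Apply this to the two sets on which a given query differs from its null expectation by more than $h^{-1/2}$ in each direction. The null expectation is then a permissible answer outside a set of measure $2e^{-v}$.

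Fix the algorithm's internal randomness, and give it the null answer whenever that is permissible. Outside a set of measure $2ke^{-v}$, it returns one fixed subspace. A fixed subspace has average loss $d-d^2/p$, which proves (a).

For (b), the Hermite component of degree $2i$ in the likelihood ratio of the whole sample is proportional to $\lambda^{i/2}$, and the odd components vanish. The squared norm of its projection onto polynomials of degree at most $k$ is therefore the power series of $\mathrm E(1+\chi)^h$ in $\lambda$, truncated at degree $k/2$.

Coefficient by coefficient, $F(z)$ is at most $(1-mxz/2)^{-1}$. In the same sense, $(1+\chi)^h$ is at most $(1-hm^2x^2\lambda^2/4)^{-1}$. By (19), the nonconstant part of the projection has squared norm at most

$$\sum_{1\le i\le k/4}(Ck^2/q^2)^i\le C'k^2/q^2 .$$

The Cauchy–Schwarz inequality completes the proof.
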